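\documentclass[11pt,letterpaper]{article}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\dmin}{d_{\min}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\unif}{\mathrm{unif}}

\title{Policy Optimization for Constrained MDPs:\\ Linear Global Convergence and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many exact policy evaluations are needed to solve a discounted constrained Markov decision process (CMDP). Liu, Zhou, Kalathil, Kumar and Tian obtained error $\Oc(\log(T)/T)$ after $T$ evaluations and asked whether an exponentially small error is attainable. Later cutting-plane methods reach accuracy $\epsilon$ with $\Oc(\log^2(1/\epsilon))$ evaluations under ergodicity. We show that the answer depends on $\dmin$, the least discounted probability with which a policy visits a state. We give a natural policy gradient method that returns a single stationary policy, with optimality gap and constraint violation at most $\epsilon$, after $\Oc(\log(1/\epsilon)\log(1/\max\{\dmin,\epsilon\}))$ evaluations. It assumes only feasibility and is not told $\dmin$. Its error is thus $\exp(-\Omega(T))$ when $\dmin>0$, and $\exp(-\Omega(\sqrt T))$ in all cases. We also prove a lower bound for all deterministic algorithms that matches this count up to a factor $\log\log(1/\epsilon)$. In particular, with even one constraint, no deterministic algorithm has a dimension-free linear rate. Two extensions give zero constraint violation, for the output and for all iterates respectively.
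\end{abstract}

\section{Introduction}
Policy gradient methods for discounted Markov decision processes (MDPs) are well understood when policies can be evaluated exactly. With suitable regularization or step sizes, the natural policy gradient (NPG) method \cite{kakade} converges linearly, at a rate that depends only on the discount factor \cite{cen,johnson}. Many control problems also impose budgets on quantities such as energy or risk, and the constrained MDP (CMDP) is the usual model for them \cite{altman}.

The known rates for CMDPs are weaker. The first global guarantees were of order $1/\sqrt T$ \cite{ding20,xu}. Liu et al.\ \cite{liu} improved them to $\Oc(\log(T)/T)$ with their PMD-PD algorithm, and raised the possibility of an $\Oc(\exp(-T))$ rate. Two partial answers have appeared since. Bisection and cutting-plane methods \cite{ying,gladin} converge linearly in the number of \emph{dual} updates. Each update solves an MDP to high accuracy, however, so the total cost is of order $\log^2(1/\epsilon)$. An optimistic primal-dual method \cite{ding23} does converge linearly, but its rate involves instance-dependent constants that may be arbitrarily poor. All three results assume some form of coverage or ergodicity. This leaves the following question.

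\medskip
\textbf{When can a CMDP be solved at a linear rate with explicit constants, and what is the best possible rate otherwise?}

\paragraph{Our contribution:}
For deterministic algorithms and a fixed number of constraints, we settle the dependence on the accuracy up to a doubly logarithmic factor. Let $m$ be the number of constraints, $H=1/(1-\gamma)$ the effective horizon, and $\dmin\ge0$ the smallest discounted visitation probability over all states and policies. In this summary we suppress $m$, $H$ and $\log|\Ac|$ inside the logarithms of upper bounds.
\begin{itemize}[itemsep=2pt]
\item We propose NPG with level cuts (NPG-LC). On every feasible CMDP it returns one $\epsilon$-optimal softmax policy after
\[
\Oc\Big(mH\,\log\frac1\epsilon\,\log\frac1{\max\{\dmin,\epsilon\}}\Big)
\]
policy evaluations (Theorem \ref{thm:upper}). For $\dmin>0$ this is a linear rate, which saves a factor of order $\log(1/\epsilon)/\log(1/\dmin)$ over \cite{gladin}. For $\dmin=0$ it has the order obtained in \cite{gladin}, but needs no ergodicity, uniqueness or Slater assumption.
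\item Every deterministic algorithm needs
\[
\Omega\Big(\frac{H}{\log(H\log(1/\epsilon))}\,\log\frac1\epsilon\,\log\frac1{\max\{\dmin,\epsilon\}}\Big)
\]
evaluations when $\max\{\dmin,\epsilon\}$ is small, even for $m=1$ and a constant Slater margin (Theorem \ref{thm:lower} and Corollary \ref{cor:lower}). So in the coverage-free, nearly dimension-free setting of \cite{liu}, an $\exp(-\Omega(T))$ rate is impossible for such algorithms.
\item Under Slater's condition the output can be made exactly feasible. Under a bounded distribution mismatch, a second method keeps every iterate feasible and contracts by a factor that does not depend on $m$ (Section \ref{sec:ext}).
\end{itemize}
Table \ref{tab} compares these bounds with earlier ones.

\begin{table}[t]
\caption{Total number of exact policy evaluations needed for optimality gap and constraint violation $\epsilon$. The first four rows show only the dependence on $\epsilon$. The constant $C$ depends on the instance, and $\bar d=\max\{\dmin,\epsilon\}$.}
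\label{tab}
\centering\footnotesize
\begin{tabular}{llll}
\toprule
Algorithm & Evaluations & Main conditions & Output\\
\midrule
NPG-PD \cite{ding20} & $\Oc(\epsilon^{-2})$ & Slater & average\\
PMD-PD \cite{liu} & $\Oc(\epsilon^{-1}\log\frac1\epsilon)$ & Slater & average\\
Dual descent \cite{lu26b} & $\tilde\Oc(\epsilon^{-2})$ & Slater & one policy\\
Bisection \cite{ying} & $\Oc(\log^2\frac1\epsilon)$ & Slater, $m=1$, $\dmin>0$ & one policy\\
Cutting plane \cite{gladin} & $\Oc(mH\log^2\frac1\epsilon)$ & Slater, ergodicity, uniqueness & one policy\\
OPG-PD \cite{ding23} & $C\log\frac1\epsilon$ & Slater, $m=1$, $\min_s\rho(s)>0$ & one policy\\
\midrule
\textbf{NPG-LC} & $\Oc(mH\log\frac1\epsilon\log\frac1{\bar d})$ & feasibility & one policy\\
\textbf{Lower bound} & $\Omega\big(H\log\frac1\epsilon\log\frac1{\bar d}/\log(H\log\frac1\epsilon)\big)$ & deterministic, $\bar d$ small & any\\
\bottomrule
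\end{tabular}
\end{table}

\subsection{Related Work}
\paragraph{Global convergence for CMDPs:}
The closest work is that of Gladin et al.\ \cite{gladin}, who apply Vaidya's method to the entropy-regularized dual studied in \cite{li,ying}. Their Corollary 4.5 bounds the total number of oracle calls by $mH$ times a product of two logarithms of $1/\epsilon$. We keep their architecture, with cutting planes outside and regularized NPG inside. We change how the inner loop starts and stops, so that its length need not grow with the accuracy.

Recent work of Lu et al.\ \cite{lu26a,lu26b} concerns guarantees for a single policy. In \cite{lu26b} they obtain $\tilde\Oc(\epsilon^{-2})$ without coverage. They also show that regularized suboptimality controls the constraint values without coverage. Our Lemma \ref{lem:soft}(iv) is an estimate of that kind, and a related inequality appears in \cite{liu}.

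\paragraph{Cutting planes and warm starts:}
Our outer loop combines the center-of-gravity method \cite{levin,newman} with the upper and lower bounds of level methods \cite{lnn}. Fomin and Gasnikov \cite{fomin} recently showed, in a strongly convex setting, that saddle-point problems with a low-dimensional block do not require accurate inner solves. In their method an inexact answer either gives a cut or updates a lower model, and our stopping rule is in the same spirit. Our inner problem is not convex in the policy, and the bound must not deteriorate as the regularization vanishes. Reusing the best stored policy for a new weight vector is familiar from multi-objective planning and transfer \cite{roijers,barreto}.

\paragraph{Lower bounds:}
Johnson et al.\ \cite{johnson} prove that the rate $\gamma^T$ is optimal for policy mirror descent on unconstrained MDPs. We know of no earlier bound of order larger than $\log(1/\epsilon)$ for CMDPs with a fixed number of constraints and exact evaluation. Our proof uses a resisting oracle \cite{ny}. It borrows iterated sawtooth functions from \cite{telgarsky}. The idea of locating an optimum through nested slope shifts comes from lower bounds for low-dimensional linear programming in the streaming model \cite{chan,assadi}.

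\paragraph{Notations:}
We write $[n]=\{1,\dots,n\}$ and $(x)_+=\max\{x,0\}$. The set of distributions on $\mathcal X$ is $\Delta(\mathcal X)$, and $\KL$ is the Kullback--Leibler divergence. Logarithms are natural, and inequalities between vectors are entrywise.

\section{Preliminaries}
\subsection{Problem Formulation}
A CMDP has finite state and action sets $\Sc,\Ac$ with $|\Ac|\ge2$, a transition kernel $P$, an initial distribution $\rho$, a discount factor $\gamma\in[0,1)$, and costs $c_0,\dots,c_m:\Sc\times\Ac\to[-1,1]$ with $m\ge1$. Put $H=1/(1-\gamma)$. Policies are stationary unless we say otherwise.

For a cost $c$, let $V_c^\pi(s)$ and $Q_c^\pi(s,a)$ be the expectations of $\sum_{t\ge0}\gamma^tc(s_t,a_t)$ under $\pi$, starting from $s$ and from $(s,a)$. For any $V\in\Rb^{\Sc}$ we write $V(\rho)=\sum_s\rho(s)V(s)$. The visitation distribution is $d_\rho^\pi(s,a)=(1-\gamma)\sum_t\gamma^t\Pr(s_t=s,a_t=a)$, with state marginal $d^\pi_\rho(s)$. Thus $V_c^\pi(\rho)=H\langle d_\rho^\pi,c\rangle$. The problem is
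\begin{equation}\label{eq:cmdp}
\min_\pi\ V_{c_0}^\pi(\rho)\qquad\text{subject to}\qquad V_{c_i}^\pi(\rho)\le0\quad(i\in[m]).
\end{equation}
We assume throughout that \eqref{eq:cmdp} is feasible, and let $\pi^*$ be an optimal policy. A policy $\pi$ is \emph{$\epsilon$-optimal} if
\[
V_{c_0}^\pi(\rho)-V_{c_0}^{\pi^*}(\rho)\le\epsilon\qquad\text{and}\qquad\max_{i\in[m]}V_{c_i}^\pi(\rho)\le\epsilon .
\]
\emph{Slater's condition with margin $\xi>0$} means that some policy has $V_{c_i}^\pi(\rho)\le-\xi$ for all $i\in[m]$. We assume it only where stated. The \emph{coverage} of the CMDP is
\[
\dmin=\min_\pi\min_{s}d_\rho^\pi(s)\ \ge\ (1-\gamma)\min_s\rho(s).
\]
It may be zero. It is positive if $\rho$ has full support, or if every policy induces an irreducible chain.

We use three standard facts.
\begin{enumerate}[label=(F\arabic*),itemsep=2pt]
\item The visitation distributions of all policies, including history-dependent ones, form the polytope of $d\ge0$ with $\sum_ad(s,a)=(1-\gamma)\rho(s)+\gamma\sum_{s',a'}P(s|s',a')d(s',a')$ for all $s$. Each such $d$ is generated by the stationary policy $\pi(a|s)\propto d(s,a)$ \cite{altman}.
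\item Let $c_\lambda=c_0+\sum_i\lambda_ic_i$ and $G(\lambda)=\min_\pi V_{c_\lambda}^\pi(\rho)$. By (F1) and linear programming duality, $G$ is concave and $\max_{\lambda\ge0}G(\lambda)=V_{c_0}^{\pi^*}(\rho)$.
\item $V_c^{\pi}(\rho)-V_c^{\pi'}(\rho)=H\sum_sd_\rho^{\pi}(s)\langle\pi(\cdot|s)-\pi'(\cdot|s),Q_c^{\pi'}(s,\cdot)\rangle$ for all $\pi,\pi'$ \cite{kl}.
\end{enumerate}

\subsection{The Policy Evaluation Oracle}
An algorithm knows all the data except $P$. In one \emph{call} it submits a policy $\pi$, a cost $c\in\Rb^{\Sc\times\Ac}$ and a distribution $\nu\in\Delta(\Sc\times\Ac)$. It receives the table $Q_c^\pi$, and the visitation distribution $d_\nu^\pi$ of the process that draws $(s_0,a_0)\sim\nu$ and then follows $\pi$.

The choice $\nu(s,a)=\rho(s)\pi(a|s)$ gives $d_\rho^\pi$. One call therefore supplies an exact policy gradient, the Fisher matrix and all the values $V_{c_i}^\pi(\rho)$. Our lower bound holds against this full oracle. Our main algorithm needs only what PMD-PD uses: one regularized $Q$-function per policy update, and the numbers $V_{c_i}^\pi(\rho)$ once per dual update.

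\section{NPG with Level Cuts (NPG-LC) Algorithm and Main Results}
Given a target $\epsilon\in(0,1]$, set
\begin{equation}\label{eq:param}
\tau=\frac{\epsilon}{4H\log|\Ac|},\qquad R=\frac{5H}{\epsilon},\qquad M=\frac{7H^2}{\epsilon},\qquad\delta=\frac{\tau\epsilon^2}{32H^3},
\end{equation}
and let $\Lambda=\{\lambda\in\Rb_+^m:\|\lambda\|_1\le R\}$. The entropy-regularized values are
\[
\tilde V_\lambda^\pi(s)=\Eb\Big[\sum_{t\ge0}\gamma^t\big(c_\lambda(s_t,a_t)+\tau\log\pi(a_t|s_t)\big)\,\Big|\,s_0=s\Big],\qquad
\tilde Q_\lambda^\pi=c_\lambda+\gamma P\tilde V_\lambda^\pi .
\]
The entropy term contributes an amount in $[-\epsilon/4,0]$, so $|\tilde V_\lambda^\pi(s)|\le M$ for $\lambda\in\Lambda$. Put $\tilde L(\pi,\lambda)=\tilde V_\lambda^\pi(\rho)$ and $\tilde G(\lambda)=\min_\pi\tilde L(\pi,\lambda)$. The function $\tilde L(\pi,\cdot)$ is affine, with gradient $(V_{c_i}^\pi(\rho))_{i\in[m]}$.

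\paragraph{Outer loop (dual update).}
At macro step $k$ the algorithm holds policies $\pi_0,\dots,\pi_k$, a level $\ell_k$, and a multiplier $\hat\lambda$ with $\tilde G(\hat\lambda)\ge\ell_k$. They define
\begin{equation}\label{eq:model}
f_k(\lambda)=\min_{j\le k}\tilde L(\pi_j,\lambda),\qquad U_k=\max_{\lambda\in\Lambda}f_k(\lambda),\qquad
\Kc_k=\{(\lambda,y)\in\Lambda\times\Rb:\ \ell_k\le y\le f_k(\lambda)\}.
\end{equation}
Since $f_k\ge\tilde G$, the maximum of $\tilde G$ on $\Lambda$ lies in $[\ell_k,U_k]$.

Call a point of a convex body \emph{balanced} if every closed half-space containing it holds at least one third of the volume of the body. Gr\"unbaum's theorem \cite{grunbaum} says that the centroid has this property with $1/e$ in place of $1/3$. The algorithm picks a balanced point $(\lambda_k,y_k)$ of $\Kc_k$, which costs no oracle calls. Taking the centroid makes the algorithm deterministic. For large $m$, a balanced point can instead be found with high probability in polynomial time by sampling \cite{bv}.

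\paragraph{Inner loop (policy update).}
Under the softmax parameterization, regularized NPG with step size $(1-\gamma)/\tau$ is the update \cite{cen}
\begin{equation}\label{eq:npg}
\pi^+(a|s)\ \propto\ \exp\big(-\tilde Q_\lambda^\pi(s,a)/\tau\big).
\end{equation}
The call that gives $\tilde Q^\pi_\lambda$ also gives the scaled Bellman residual
\[
\Res(\pi,\lambda)=H\max_s\Big|\tilde V_\lambda^\pi(s)+\tau\log\sum_a\exp\big(-\tilde Q_\lambda^\pi(s,a)/\tau\big)\Big|,
\]
which is an upper bound on $\tilde L(\pi,\lambda)-\tilde G(\lambda)$. The inner loop starts from the stored policy that is best at $\lambda_k$. It stops as soon as it can cut off the point $(\lambda_k,y_k)$, or certify that the level can be raised halfway to $y_k$.

\begin{algorithm}[t]
\caption{\textbf{NPG with Level Cuts (NPG-LC)}}\label{alg}
\textbf{Input:} $\epsilon$, with $\tau,R,M,\delta$ as in \eqref{eq:param}\;
\textbf{Initialization:} $k=0$, $\ell_0=-M$, $\hat\lambda=0$; evaluate the uniform policy $\pi_0$\;
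\While{$U_k-\ell_k>\delta$}{
Choose a balanced point $(\lambda_k,y_k)$ of $\Kc_k$ and put $h_k=y_k-\ell_k$\;
\textbf{\textit{[Inner loop]}} Let $\pi$ minimize $\tilde L(\cdot,\lambda_k)$ over $\{\pi_0,\dots,\pi_k\}$\;
\While{$\tilde L(\pi,\lambda_k)>y_k$ and $\Res(\pi,\lambda_k)>h_k/2$}{
Replace $\pi$ by its update \eqref{eq:npg} at $\lambda_k$\;}
\textbf{\textit{[Outer loop]}} Store $\pi_{k+1}=\pi$\;
\eIf{$\tilde L(\pi_{k+1},\lambda_k)\le y_k$}{$\ell_{k+1}=\ell_k$\;}{$\ell_{k+1}=\ell_k+h_k/2$ and $\hat\lambda=\lambda_k$\;}
$k\leftarrow k+1$\;}
Starting from $\pi_k$, apply \eqref{eq:npg} at $\hat\lambda$ until the residual is at most $\delta$\;
\textbf{Output:} the last policy $\hat\pi$.
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every feasible CMDP and every $\epsilon\in(0,1]$, Algorithm \ref{alg} terminates, and its output satisfies
\[
V_{c_0}^{\hat\pi}(\rho)-V_{c_0}^{\pi^*}(\rho)\le\epsilon,\qquad\max_{i\in[m]}V_{c_i}^{\hat\pi}(\rho)\le\epsilon .
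\]
The total number $T$ of oracle calls satisfies
\begin{equation}\label{eq:T}
T\le15\,(m+1)H\,\log\Big(\frac{3M}{\delta}\Big)\,\log\Big(\frac{12(m+1)H}{\max\{\dmin,\delta/M\}}\Big),
\qquad\text{where}\quad\frac M\delta=\frac{896H^6\log|\Ac|}{\epsilon^4}.
\end{equation}
\end{theorem}

The next corollary restates the bound as a convergence rate.

\begin{corollary}\label{cor:upper}
Let $\Lc=\log(4H\log|\Ac|/\epsilon)$. With a universal implied constant,
\[
T=\Oc\Big(mH\Lc\cdot\min\Big\{\log\frac{2mH}{\dmin},\ \Lc+\log m\Big\}\Big).
\]
Hence, for a sufficiently large budget $T$, the optimality gap and the constraint violation can both be made
\[
\exp\Big(-\Omega\Big(\frac{T}{mH\log(2mH/\dmin)}\Big)\Big)\ \text{ if }\dmin>0,\qquad
\exp\Big(-\Omega\Big(\sqrt{\frac{T}{mH}}\Big)\Big)\ \text{ in all cases}.
\]
\end{corollary}

For example, a uniform $\rho$ gives $T=\Oc(mH\Lc\log(2mH|\Sc|))$.

\medskip
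\noindent\textit{Outline of proof idea:}
Either outcome of the inner loop removes a constant fraction of the volume of $\Kc_k$, so there are $\Oc(m\Lc)$ macro steps. The warm start has Lagrangian value at most $U_k$, and the inner loop ends if this value drops to $y_k\ge\ell_k$. The loop therefore only has to reduce an error of order $U_k-\ell_k$ by a factor of order $mH$. Passing from the error at $\rho$ to the sup-norm error, in which NPG contracts, costs a further factor $1/\dmin$. Neither factor involves $\epsilon$. At termination some mixture of the stored policies is nearly optimal, and the regularization forces $\hat\pi$ to have almost the same values as that mixture. Appendix \ref{app:upper} gives the proof.

\section{A Nearly Matching Lower Bound}
Policy iteration solves an unconstrained MDP with $\Oc(H\log(H/\epsilon))$ calls, whatever the coverage. We now show that one constraint changes the order of the complexity. In this section an algorithm may perform arbitrary computations on exact real numbers. It may output any policy, including a history-dependent policy or a mixture.

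\begin{theorem}\label{thm:lower}
Let $\gamma\in[1/2,1)$, let $r,D\ge1$ be integers, and put $N=4rD^2$. There exist $\Sc,\Ac,c_0,c_1,\rho$, with $m=1$, $|\Sc|\le N^2$ and $|\Ac|=8N^3$, for which the following holds. For every deterministic algorithm that makes fewer than $rD$ calls, there is a kernel $P$ such that
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Slater's condition holds with margin $1/2$, and $\dmin\ge(1-\gamma)\gamma^DN^{-5}$;
\item the output $\hat\pi$ satisfies $\max\{V_{c_0}^{\hat\pi}(\rho)-V_{c_0}^{\pi^*}(\rho),\,V_{c_1}^{\hat\pi}(\rho)\}\ge\gamma^DN^{-10r}$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:lower}
Let $\gamma\in[1/2,1)$, $0<\epsilon\le e^{-2}$ and $d\ge0$. Put $X=H\log(1/\epsilon)$ and $\bar d=\max\{d,\epsilon\}$, and suppose $\bar d\le X^{-80}$. Consider the CMDPs with $m=1$, Slater margin $1/2$, $\dmin\ge d$, $|\Sc|\le X^8$ and $|\Ac|\le8X^{12}$. A deterministic algorithm that returns an $\epsilon$-optimal policy on all of them makes at least
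\[
\frac{H\log(1/\epsilon)\log(1/\bar d)}{2560\log X}
\]
calls on one of them.
\end{corollary}

On this class, Theorem \ref{thm:upper} gives $\Oc(H\log(1/\epsilon)\log(1/\bar d))$ calls. The two bounds therefore agree in the horizon, the accuracy and the coverage, up to the factor $\log X=\log H+\log\log(1/\epsilon)$.

The hard instances are also small. For $\gamma=1/2$ and $r=D$, the error after $T=D^2-1$ calls is at least $\exp(-\Oc(\sqrt T\log T))$, while $|\Sc||\Ac|=\Oc(D^{15})$. Without coverage, this excludes every guarantee $C\exp(-T/C')$ in which $C$ is polynomial in $|\Sc||\Ac|$ and $C'=\Oc((|\Sc||\Ac|)^{1/16})$.

\medskip
\noindent\textit{Outline of proof idea:}
The optimal multiplier is specified by $r$ successive digits. The instance contains $r$ chains of $D$ layers each, and the strength of a signal carried by one chain determines the next digit. The adversary extends the signal by one layer per call, through a change of $P$ that leaves all earlier answers valid. When a chain is complete, the adversary picks a signal for the next chain that is orthogonal to every value function seen so far. It then tunes the completed chain so that the optimal multiplier moves to a place where the new signal matters. The chains thus have to be resolved one after another. Appendix \ref{app:lower} gives the proof.

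\section{Extensions}\label{sec:ext}
\subsection{Zero Constraint Violation for the Output}
Liu et al.\ \cite{liu} remove the violation of their averaged output by tightening the constraints. The same device applies to our single output policy. Here the Slater margin enters only through a logarithm.

\begin{theorem}\label{thm:zero}
Assume Slater's condition with a known margin $\xi$. Let $\epsilon\in(0,1]$ and $\epsilon'=\xi\epsilon/(3H)$. Run Algorithm \ref{alg} with accuracy $\epsilon'/2$ on the costs $c_0/2$ and $(c_i+\epsilon'/H)/2$, $i\in[m]$. The output is feasible for \eqref{eq:cmdp} and has optimality gap at most $\epsilon$. The number of calls obeys \eqref{eq:T} with $\epsilon'/2$ in place of $\epsilon$.
\end{theorem}

\subsection{Zero Constraint Violation for All Iterates}
Suppose that a feasible policy $\pi_0$ is available. Given $\pi_t$, solve the linear program
\begin{equation}\label{eq:lp}
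\min_{\nu\ge0}\ \langle\nu,Q_{c_0}^{\pi_t}\rangle\quad\text{subject to}\quad\sum_a\nu(s,a)=\rho(s)\ \ (s\in\Sc),\qquad\langle\nu,Q_{c_i}^{\pi_t}\rangle\le0\ \ (i\in[m]).
\end{equation}
With $\nu_t$ a solution, set $\pi_{t+1}(a|s)\propto d_{\nu_t}^{\pi_t}(s,a)$, choosing arbitrarily at states of zero mass. An iteration takes at most $m+2$ calls and has no step size. Unlike Algorithm \ref{alg}, it uses the full visitation distribution.

\begin{theorem}\label{thm:feas}
Suppose $d_\rho^{\pi^*}(s)\le\kappa\rho(s)$ for all $s$. Then every $\pi_t$ is feasible, and
\[
V_{c_0}^{\pi_t}(\rho)-V_{c_0}^{\pi^*}(\rho)\le2H\Big(1-\frac{1-\gamma}{\kappa}\Big)^t .
\]
\end{theorem}

This contraction factor is the one obtained by Xiao \cite{xiao} for policy mirror descent without constraints.

\medskip
\noindent\textit{Outline of proof idea:}
Program \eqref{eq:lp} resembles the linearized steps of \cite{kl,achiam}. It changes only the first action, so it has no linearization error, and passing to $\pi_{t+1}$ preserves all the values. Appendix \ref{app:ext} proves both extensions.

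\section{Conclusion}
With exact policy evaluation, a CMDP with positive coverage can be solved at a linear rate whose constant depends only logarithmically on the coverage. Without coverage, the best dimension-free error of a deterministic algorithm is $\exp(-\tilde\Theta(\sqrt T))$ for fixed $m$ and $\gamma\ge1/2$. Several questions remain open. Our bounds differ by a factor $\log(H\log(1/\epsilon))$, and we have not shown that the factor $m$ is necessary. The lower bound does not cover randomized algorithms. We also make no claim about the sample-based setting.

\newpage
\appendix
\section{Supporting Results}
\subsection{Regularized Policy Updates}
Parts (i) and (ii) of the next lemma are standard properties of soft policy iteration; see \cite{cen}. We include the short proof.

\begin{lemma}\label{lem:soft}
Fix $\lambda\in\Lambda$. There is a policy $\pi_\lambda$ whose value $\tilde V_\lambda^*$ satisfies $\tilde V_\lambda^*\le\tilde V_\lambda^\pi$ for all $\pi$. Put $E(\pi)=\|\tilde V_\lambda^\pi-\tilde V_\lambda^*\|_\infty$ and $g(\pi)=\tilde L(\pi,\lambda)-\tilde G(\lambda)$. For every policy $\pi$:
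\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $E(\pi^+)\le\gamma E(\pi)$;
\item $g(\pi)\le E(\pi)\le\Res(\pi,\lambda)\le HE(\pi)$;
\item $\dmin E(\pi)\le g(\pi)$;
\item $|V_c^\pi(\rho)-V_c^{\pi_\lambda}(\rho)|\le\sqrt{2H^3g(\pi)/\tau}$ whenever $\|c\|_\infty\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $V\in\Rb^\Sc$ let $Q_V=c_\lambda+\gamma PV$ and $\pi_V(a|s)\propto\exp(-Q_V(s,a)/\tau)$. Define
\[
\Bc^\pi V(s)=\sum_a\pi(a|s)\big(Q_V(s,a)+\tau\log\pi(a|s)\big),\qquad\Bc V(s)=-\tau\log\sum_ae^{-Q_V(s,a)/\tau}.
\]
Both operators are monotone $\gamma$-contractions in the sup norm, and substitution gives
\begin{equation}\label{eq:gibbs}
\Bc^\pi V(s)=\Bc V(s)+\tau\KL\big(\pi(\cdot|s)\,\|\,\pi_V(\cdot|s)\big).
\end{equation}
Let $V=\tilde V_\lambda^\pi$, the fixed point of $\Bc^\pi$. Let $V^*$ be the fixed point of $\Bc$, and put $\pi_\lambda=\pi_{V^*}$ and $\phi(s)=\KL(\pi(\cdot|s)\|\pi_\lambda(\cdot|s))$. Write $P_\pi$ for the state transition matrix of $\pi$. By \eqref{eq:gibbs}, $V-V^*=\gamma P_\pi(V-V^*)+\tau\phi$. Hence
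\[
V-V^*=\tau(I-\gamma P_\pi)^{-1}\phi\ge0,
\]
with equality when $\pi=\pi_\lambda$. This proves the first assertion, with $\tilde V^*_\lambda=V^*$. It also gives
\begin{equation}\label{eq:gap}
g(\pi)=\tau H\sum_sd_\rho^\pi(s)\phi(s),\qquad E(\pi)\le\tau H\max_s\phi(s),
\end{equation}
and (iii) follows.

Since $\pi^+=\pi_V$, we have $\Bc^{\pi^+}V=\Bc V\le\Bc^\pi V=V$. Iterating the monotone map $\Bc^{\pi^+}$ gives
\[
V^*\le\tilde V_\lambda^{\pi^+}\le\Bc V\le V .
\]
Together with $\|\Bc V-V^*\|_\infty\le\gamma E(\pi)$, this proves (i). It also shows that $(1-\gamma)E(\pi)\le\|V-\Bc V\|_\infty\le E(\pi)$. As $\Res(\pi,\lambda)=H\|V-\Bc V\|_\infty$ and $g(\pi)=(V-V^*)(\rho)$, we obtain (ii).

Finally, (F3), the bound $\|Q_c^{\pi_\lambda}\|_\infty\le H$, and the inequalities of Pinsker and Jensen give
\[
|V_c^\pi(\rho)-V_c^{\pi_\lambda}(\rho)|\le H^2\sum_sd_\rho^\pi(s)\|\pi(\cdot|s)-\pi_\lambda(\cdot|s)\|_1\le H^2\Big(2\sum_sd_\rho^\pi(s)\phi(s)\Big)^{1/2}.
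\]
Now (iv) follows from \eqref{eq:gap}.
\end{proof}

\subsection{Hiding an Action}
\begin{lemma}\label{lem:hide}
Let $|\Ac|=8N^3$. Given at most $N/2$ vectors in $\Rb^\Ac$, there is a vector $u$ orthogonal to all of them with $\max_au(a)=1$ and $\min_au(a)\ge-1/(2N)$.
\end{lemma}
\begin{proof}
Let $\Pi$ be the orthogonal projection onto their span. Its trace is at most $N/2$. So some coordinate vector $\mathbf e_a$ has $\|\Pi\mathbf e_a\|_2^2=\Pi_{aa}\le1/(16N^2)$. Take $u=(\mathbf e_a-\Pi\mathbf e_a)/(1-\Pi_{aa})$. Then $u(a)=1$, and every other entry has magnitude at most $2\|\Pi\mathbf e_a\|_2\le1/(2N)$.
\end{proof}

\section{Analysis of the NPG-LC Algorithm (Proof of Theorem \ref{thm:upper} and Corollary \ref{cor:upper})}\label{app:upper}
Write
\[
\Delta_k=U_k-\ell_k,\qquad\iota=\log\frac{3M}\delta,\qquad d_\epsilon=\max\Big\{\dmin,\frac\delta M\Big\},\qquad B=\log\frac{12(m+1)H}{d_\epsilon}.
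\]
Macro step $k$ is executed only if $\Delta_k>\delta$. In that case $\Kc_k$ is a convex body in $\Rb^{m+1}$ with nonempty interior.

\paragraph{Inner loop analysis.}
We first show that a balanced point is not too close to the bottom of $\Kc_k$.

\begin{lemma}\label{lem:height}
In every macro step, $h_k\ge\Delta_k/(3(m+1))$.
\end{lemma}
\begin{proof}
Shrink $\Kc_k$ by the factor $1-h_k/\Delta_k$ about one of its points of height $U_k$. The image lies in $\Kc_k\cap\{y\ge y_k\}$. So the half-space $\{y\le y_k\}$ holds a fraction at most $1-(1-h_k/\Delta_k)^{m+1}\le(m+1)h_k/\Delta_k$ of the volume. This fraction is at least $1/3$, because $(\lambda_k,y_k)$ is balanced.
\end{proof}

\begin{lemma}\label{lem:inner}
Every inner loop stops after at most $\lceil HB\rceil$ updates.
\end{lemma}
\begin{proof}
Let $t=\lceil HB\rceil$. Since $\gamma\le e^{-1/H}$, we have $\gamma^t\le\theta d_\epsilon$, where $\theta=1/(12(m+1)H)$. Let $\pi^{(0)}$ be the warm start. Suppose the loop reaches its $t$-th iterate $\pi^{(t)}$, and that $\tilde L(\pi^{(t)},\lambda_k)>y_k$; otherwise there is nothing to prove. We use Lemma \ref{lem:soft} at $\lambda_k$ to show that
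\begin{equation}\label{eq:claim}
E(\pi^{(t)})\le2\theta\Delta_k .
\end{equation}

If $d_\epsilon=\delta/M$, part (i) gives $E(\pi^{(t)})\le2M\gamma^t\le2\theta\delta\le2\theta\Delta_k$.

If $d_\epsilon=\dmin$, parts (i)--(iii) give
\begin{equation}\label{eq:rel}
g(\pi^{(t)})\le E(\pi^{(t)})\le\theta\dmin E(\pi^{(0)})\le\theta g(\pi^{(0)}).
\end{equation}
The warm start satisfies $\tilde L(\pi^{(0)},\lambda_k)=f_k(\lambda_k)\le U_k$, and $\tilde L(\pi^{(t)},\lambda_k)>y_k\ge\ell_k$. Therefore $g(\pi^{(0)})-g(\pi^{(t)})\le\Delta_k$. With \eqref{eq:rel} and $\theta\le1/2$, this gives $g(\pi^{(0)})\le2\Delta_k$. Substituting into \eqref{eq:rel} proves \eqref{eq:claim}.

By part (ii) and Lemma \ref{lem:height}, $\Res(\pi^{(t)},\lambda_k)\le2H\theta\Delta_k=\Delta_k/(6(m+1))\le h_k/2$. So the loop stops at $\pi^{(t)}$.
\end{proof}

\paragraph{Outer loop analysis.}
\begin{lemma}\label{lem:outer}
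The inequality $\tilde G(\hat\lambda)\ge\ell_k$ holds throughout. The number $K$ of macro steps is at most $6(m+1)\iota+1$.
\end{lemma}
\begin{proof}
Initially $\tilde G(0)\ge-M=\ell_0$. If the level is raised in step $k$, the inner loop stopped because of its residual. Lemma \ref{lem:soft}(ii) then gives
\[
\tilde G(\lambda_k)\ge\tilde L(\pi_{k+1},\lambda_k)-h_k/2>y_k-h_k/2=\ell_{k+1}.
\]
This proves the first claim.

Next we show that $\vol(\Kc_{k+1})\le\frac56\vol(\Kc_k)$. Clearly $\Kc_{k+1}\subseteq\Kc_k$. Suppose first that $\tilde L(\pi_{k+1},\lambda_k)\le y_k$. Then the half-space $\{(\lambda,y):y\ge\tilde L(\pi_{k+1},\lambda)\}$ contains the balanced point and meets $\Kc_{k+1}$ in a null set. So a third of the volume is removed. In the other case, the slab $\ell_k\le y<\ell_k+h_k/2$ is removed. The horizontal sections $\{\lambda\in\Lambda:f_k(\lambda)\ge y\}$ shrink as $y$ grows. Hence this slab has at least half the volume of $\Kc_k\cap\{y\le y_k\}$, and so at least a sixth of the volume of $\Kc_k$. It follows that
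\[
\vol(\Kc_k)\le e^{-k/6}\cdot2M\,\vol(\Lambda).
\]

For a lower bound on the volume, let $\lambda'$ maximize $f_k$ on $\Lambda$. Since $f_k$ is concave and at least $-M$, the cone with base $\Lambda\times\{-M\}$ and apex $(\lambda',U_k)$ lies below the graph of $f_k$. Its height is at most $2M$, and its part above $\ell_k$ lies in $\Kc_k$. Thus, if $\Delta_k>0$,
\[
\vol(\Kc_k)\ge\frac{\Delta_k}{m+1}\Big(\frac{\Delta_k}{2M}\Big)^m\vol(\Lambda).
\]
Comparing the two bounds and using $(m+1)^{1/(m+1)}\le3/2$, we get $\Delta_k\le3Me^{-k/(6(m+1))}$. So $\Delta_k>\delta$ forces $k<6(m+1)\iota$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}: Number of calls}]
The initialization takes one call. By Lemma \ref{lem:inner}, a macro step takes at most $HB+2\le2HB$ calls, since $B>2$. After $t$ updates in the final phase, the residual is at most $2HM\gamma^t$ by Lemma \ref{lem:soft}. That phase therefore takes at most $H\log(2HM/\delta)+2\le2H\iota+2$ calls. Since $\iota>2$, Lemma \ref{lem:outer} gives $K\le7(m+1)\iota$. Hence
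\[
T\le14(m+1)H\iota B+2H\iota+3\le15(m+1)H\iota B.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}: Optimality gap and constraint violation}]
By the minimax theorem there is a probability vector $(w_j)_{j=0}^K$ such that
\begin{equation}\label{eq:mix}
\max_{\lambda\in\Lambda}\sum_jw_j\tilde L(\pi_j,\lambda)=U_K\le\ell_K+\delta\le\tilde G(\hat\lambda)+\delta .
\end{equation}
Put $v_i=\sum_jw_jV_{c_i}^{\pi_j}(\rho)$ for $0\le i\le m$. The left side of \eqref{eq:mix} is at least $v_0-\epsilon/4+R\max_{i\in[m]}(v_i)_+$. On the right side, $\tilde G(\hat\lambda)\le\tilde L(\pi^*,\hat\lambda)\le V_{c_0}^{\pi^*}(\rho)$, because $\pi^*$ is feasible and the entropy term is nonpositive. As $\delta\le\epsilon/4$, we obtain
\begin{equation}\label{eq:v}
v_0\le V_{c_0}^{\pi^*}(\rho)+\frac\epsilon2,\qquad\max_{i\in[m]}v_i\le\frac{2H+\epsilon/2}{R}\le\frac\epsilon2 .
\end{equation}

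Now apply Lemma \ref{lem:soft} at $\hat\lambda$. Taking $\lambda=\hat\lambda$ in \eqref{eq:mix} gives $\sum_jw_jg(\pi_j)\le\delta$. By part (iv) and Jensen's inequality,
\[
|v_i-V_{c_i}^{\pi_{\hat\lambda}}(\rho)|\le\sqrt{2H^3\delta/\tau}=\epsilon/4\qquad(0\le i\le m).
\]
The output has $g(\hat\pi)\le\Res(\hat\pi,\hat\lambda)\le\delta$, so also $|V_{c_i}^{\hat\pi}(\rho)-V_{c_i}^{\pi_{\hat\lambda}}(\rho)|\le\epsilon/4$. Hence $V_{c_i}^{\hat\pi}(\rho)\le v_i+\epsilon/2$ for all $0\le i\le m$, and \eqref{eq:v} completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:upper}}]
We have $\iota=\Oc(\Lc)$. Also $B=\Oc(\log(2mH/\dmin))$ and $B\le\log(12(m+1)H)+\iota=\Oc(\Lc+\log m)$. This gives the bound on $T$. The two rates follow by solving it for $\epsilon$.
\end{proof}

\section{Analysis of the Lower Bound (Proof of Theorem \ref{thm:lower} and Corollary \ref{cor:lower})}\label{app:lower}
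No regularization is used in this appendix. We write $V_\lambda(s)=\min_\pi V^\pi_{c_0+\lambda c_1}(s)$, so that $G(\lambda)=V_\lambda(\rho)$.

\subsection{The Base Instance}
\paragraph{Sawtooth functions.}
On $[0,1]$ define $Z_0=0$ and
\[
Z_k(x)=\big(1-|2Nx-(2k-1)|\big)_+\quad(k\in[N]),\qquad Z=\sum_{k\in[N]}Z_k .
\]
On the interval $I_k=[\frac{k-1}N,\frac{2k-1}{2N}]$, the tooth $Z_k$ rises linearly from $0$ to $1$ and the other teeth vanish. For $\lambda\in[0,1]$ put $x_0=\lambda$ and $x_i=Z(x_{i-1})\in[0,1]$.

Let $q$ be the piecewise linear interpolant of $x-x^2/4$ at the multiples of $1/(2N)$ in $[0,1]$. Its slopes lie in $(1/2,1)$ and fall by $1/(4N)$ at each interior node. Let $q_k$ be its slope on $I_k$. Set
\[
\beta=\frac1{8r},\qquad\varphi_k=\beta\Big(q+\frac{Z_k}{8N^2}\Big)\quad(0\le k\le N).
\]
The slope of $Z_k/(8N^2)$ rises by at most $1/(4N)$ at any node, so $\varphi_k$ is concave. It is therefore the minimum of its $2N$ affine pieces $x\mapsto y+px$. Their slopes satisfy $p\in[\beta/4,2\beta]$. Since $\varphi_k(0)=0$, their intercepts satisfy $y\in[0,2\beta]$.

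We also need the constants
\[
\alpha_i=\frac12\Big(\frac{\gamma\beta}{8N^3}\Big)^i,\qquad\sigma_i=(2N)^i\alpha_i\qquad(0\le i\le r),\qquad\qquad w_i=\beta\sum_{l=1}^{r-i+1}\gamma^l\in\Big(0,\frac18\Big]\qquad(i\in[r]),
\]
and
\begin{equation}\label{eq:b}
b=w_1q_1\sigma_0+\frac78\sum_{i=1}^{r-1}\sigma_i+\frac34\sigma_r .
\end{equation}
Since $\sigma_0=1/2$ and $\sigma_i\le\sigma_{i-1}/2$, we have $b\in(0,1)$.

\paragraph{States, costs and transitions.}
Every state has $8N^3$ actions. Where fewer are described, the remaining ones are duplicates. Costs that are not specified are zero. There are three kinds of states.
\begin{itemize}[itemsep=2pt]
\item \emph{Tooth states} $o_{i,k}$, for $0\le i\le r$ and $0\le k\le N$, with $o_{r,0}$ omitted. Write $\Sc_{i,0}=\{o_{i,1},\dots,o_{i,N}\}$. The state $o_{0,0}$ is absorbing. Each state of $\Sc_{0,0}$ has cost $c_1=1/2$ and moves to $o_{0,0}$. For $i\ge1$, the state $o_{i,k}$ has one action for each piece $y+px$ of $\varphi_k$. That action has cost $c_0=\gamma\alpha_{i-1}y$. It moves to a uniform state of $\Sc_{i-1,0}$ with probability $p$, and to $o_{i-1,0}$ otherwise.
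\item \emph{Chain states}, arranged in layers $\Sc_{i,j}$ of $N$ states each, for $i\in[r]$ and $j\in[D]$. Let $\unif_{i,j}$ be the uniform distribution on $\Sc_{i,j}$, for $0\le j\le D$. In the base instance, every action at a state of $\Sc_{i,j}$ with $j\ge1$ has next-state distribution $\unif_{i,j-1}$.
\item The \emph{start state} $s_\star$, on which $\rho$ is concentrated. One action has costs $(c_0,c_1)=(1,-1)$, and the others have costs $(0,-\gamma^{D+1}b/r)$. All actions move to a uniform state of $\bigcup_i\Sc_{i,D}$.
\end{itemize}
All costs lie in $[-1,1]$. There are $rDN+(r+1)(N+1)\le N^2$ states, since $rD\le N/4$ and $N\ge4$. The adversary will change only the transitions out of chain states, so the following lemma holds for every kernel that we construct.

\begin{lemma}\label{lem:teeth}
Let $\lambda\in[0,1]$, $F_0=0$ and $F_i=\gamma\big(F_{i-1}+\beta\alpha_{i-1}q(x_{i-1})\big)$. Every tooth state with $i\ge1$ satisfies
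\[
V_\lambda(o_{i,k})=F_i+N\alpha_iZ_k(x_{i-1}).
\]
The average of $V_\lambda$ over $\Sc_{i,0}$ is $F_i+\alpha_ix_i$. Moreover $\sum_{i=1}^rF_i=\sum_{i=1}^rw_i\alpha_{i-1}q(x_{i-1})$.
\end{lemma}
\begin{proof}
We have $V_\lambda(o_{0,0})=F_0$, and the average over $\Sc_{0,0}$ is $\lambda/2=F_0+\alpha_0x_0$. Suppose that $V_\lambda(o_{i-1,0})=F_{i-1}$ and that the average over $\Sc_{i-1,0}$ is $F_{i-1}+\alpha_{i-1}x_{i-1}$. The Bellman equation gives
\[
V_\lambda(o_{i,k})=\gamma\min_{(y,p)}\big(F_{i-1}+\alpha_{i-1}(y+px_{i-1})\big)=\gamma\big(F_{i-1}+\alpha_{i-1}\varphi_k(x_{i-1})\big)=F_i+N\alpha_iZ_k(x_{i-1}).
\]
Taking $k=0$, and averaging over $k\in[N]$, completes the induction. Unrolling the recursion for $F_i$ gives the last claim.
\end{proof}

\subsection{The Adversary}
Put $\omega=1/(4D)$. A \emph{signal} on a layer is a vector indexed by the states of that layer, with sum zero and entries in $[-(1-\omega)/N,1]$. We extend it by zero to all of $\Sc$. Given a signal $z_{i,j-1}$ on $\Sc_{i,j-1}$, to \emph{open} the layer $\Sc_{i,j}$ is to set
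\begin{equation}\label{eq:open}
P(\cdot|s,a)=\unif_{i,j-1}+\theta_s\,u_s(a)\,z_{i,j-1}\qquad(s\in\Sc_{i,j},\ a\in\Ac).
\end{equation}
Here $\theta_s\in[0,1]$, and each $u_s\in\Rb^\Ac$ has maximum $1$ and minimum at least $-1/(2N)$. Every entry of the added term is at least $\min\{-(1-\omega)/N,-1/(2N)\}=-(1-\omega)/N$. So \eqref{eq:open} is a probability distribution on $\Sc_{i,j-1}$, and
\begin{equation}\label{eq:floor}
P(s'|s,a)\ge\omega/N\qquad(s'\in\Sc_{i,j-1}).
\end{equation}

For $j<D$, the weights $\theta_s$ on $\Sc_{i,j}$ will be the indicator of a subset of density $\omega_{i,j}\le\omega$. On $\Sc_{i,D}$ they will have a common value $\theta^{(i)}$. Define the \emph{gain} of chain $i$ by
\begin{equation}\label{eq:gain}
\chi_i=\sum_{j=1}^{D-1}\omega_{i,j}\Gamma_{i,j-1}+\theta^{(i)}\Gamma_{i,D-1},\qquad\Gamma_{i,j}=\prod_{l=1}^j(1-\omega)(1-\omega_{i,l}).
\end{equation}
The sum lies in $[0,1/4]$, and $\Gamma_{i,D-1}\ge(1-\omega)^{2D}\ge1/2$. Hence any gain in $[1/4,1/2]$ can be obtained by choosing $\theta^{(i)}\in[0,1]$.

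By adding calls whose answers are ignored, we may assume that the algorithm makes exactly $rD-1$ calls. The adversary starts from the base instance. It sets $k_1=1$, and lets $z_{1,0}$ equal $-1/(2N)$ at $o_{1,1}$, $1/(2N)$ at $o_{1,2}$, and zero elsewhere. It then plays rounds $t=1,\dots,rD$. Write $t=(i-1)D+j$ with $i\in[r]$ and $j\in[D]$. Round $t$ opens the layer $\Sc_{i,j}$.

\paragraph{Rounds $t<rD$.}
The algorithm submits its $t$-th call $(\pi_t,c^{(t)},\nu_t)$. Let $W_t=V_{c^{(t)}}^{\pi_t}\in\Rb^\Sc$, computed under the current kernel. The adversary first chooses the weights and the next signal.
\begin{itemize}[itemsep=2pt]
\item \emph{Case $j<D$.} Apply Carath\'eodory's theorem to the points $(W_1(s),\dots,W_t(s))\in\Rb^t$, $s\in\Sc_{i,j}$. It gives a distribution $p_{i,j}$ on $\Sc_{i,j}$, supported on at most $t+1\le rD=\omega N$ states, such that $p_{i,j}-\unif_{i,j}$ is orthogonal to $W_1,\dots,W_t$. Let $\theta_s$ be the indicator of its support, and put $z_{i,j}=(1-\omega)(p_{i,j}-\unif_{i,j})$.
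\item \emph{Case $j=D$.} Here $i<r$. Since $t+1<N$, some nonzero vector on $\Sc_{i+1,0}$ has sum zero and is orthogonal to $W_1,\dots,W_t$. Let $o_{i+1,k_{i+1}}$ be a coordinate of largest magnitude. Scale the vector so that this coordinate equals $-1/(2N)$, and call the result $z_{i+1,0}$. Then choose $\theta^{(i)}$ so that
\begin{equation}\label{eq:tune}
\chi_i=\tfrac14+2w_{i+1}q_{k_{i+1}}\in\big[\tfrac14,\tfrac12\big].
\end{equation}
\end{itemize}
In both cases the new vector is a signal, and it is orthogonal to $W_1,\dots,W_t$. Next, for each $s\in\Sc_{i,j}$, the adversary uses Lemma \ref{lem:hide} to choose $u_s$ orthogonal to $\pi_n(\cdot|s)$ and $\nu_n(s,\cdot)$ for all $n\le t$. This is possible because $2t\le2rD\le N/2$. It opens $\Sc_{i,j}$, and answers the call truthfully under the new kernel.

\paragraph{Round $rD$.}
The algorithm now outputs $\hat\pi$, and only $\Sc_{r,D}$ remains to be opened. A trajectory visits this layer at most once, so its probability is affine in the transition probabilities out of the layer. After the opening we therefore have, for $l=0,1$,
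\[
V_{c_l}^{\hat\pi}(\rho)=v_l+\theta^{(r)}\sum_{s\in\Sc_{r,D}}\langle Y_{s,l},u_s\rangle,
\]
where $v_l\in\Rb$ and $Y_{s,l}\in\Rb^\Ac$ do not depend on $\theta^{(r)}$ or on the vectors $u_s$. Choose $u_s$ orthogonal to $Y_{s,0}$, $Y_{s,1}$, and all $\pi_n(\cdot|s)$ and $\nu_n(s,\cdot)$. These are $2rD$ vectors, so Lemma \ref{lem:hide} applies.

Let $P'$ be the kernel obtained by opening the layer with gain $\chi_r=1/4$, and $P''$ the kernel obtained with gain $\chi_r=1/2$. The policy $\hat\pi$ has the same values $(v_0,v_1)$ under both.

\begin{lemma}\label{lem:consistent}
All the answers given are correct for $P''$. Hence the algorithm outputs $\hat\pi$ when it is run on $P''$.
\end{lemma}
\begin{proof}
Consider the opening in round $t$ and a call $n\le t$. Since $u_s$ is orthogonal to $\pi_n(\cdot|s)$, the state transition matrix of $\pi_n$ does not change. Since $u_s$ is orthogonal to $\nu_n(s,\cdot)$, the distribution $\sum_{s,a}\nu_n(s,a)P(\cdot|s,a)$ does not change. So $W_n$ and $d_{\nu_n}^{\pi_n}$ do not change.

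For $s\in\Sc_{i,j}$, the entry $Q_{c^{(n)}}^{\pi_n}(s,a)$ changes by $\gamma\theta_su_s(a)\langle z_{i,j-1},W_n\rangle$, and no other entry changes. If $n<t$ this change is zero, because $z_{i,j-1}$ was chosen in round $t-1$ to be orthogonal to $W_1,\dots,W_{t-1}$. Call $n$ was answered after the opening in round $n$. Its answer therefore remains correct through all later openings.
\end{proof}

\subsection{The Dual Function}
Let $J_0=[0,1]$ and $J_i=\{\lambda\in J_{i-1}:x_{i-1}\in I_{k_i}\}$. By induction, $J_i$ is an interval, and $x_i$ maps it affinely onto $[0,1]$ with slope $(2N)^i$.

\begin{lemma}\label{lem:dual}
Under either $P'$ or $P''$, and for $\lambda\in J_r$,
\begin{equation}\label{eq:G}
\frac{r}{\gamma^{D+1}}\,G(\lambda)=-b\lambda+\sum_{i=1}^r\Big(w_i\alpha_{i-1}q(x_{i-1})+\Big(1-\frac{\chi_i}2\Big)\alpha_ix_i\Big).
\end{equation}
The right side is affine on $J_r$, with slope $\sigma_r(\frac14-\frac{\chi_r}2)$.
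\end{lemma}
\begin{proof}
Fix $\lambda\in J_r$ and a chain $i$. Let $\mu_j=\langle\unif_{i,j},V_\lambda\rangle$ for $j\le D$, and $\psi_j=\langle z_{i,j},V_\lambda\rangle$ for $j<D$. Since $x_{i-1}\in I_{k_i}$, we have $Z_{k_i}(x_{i-1})=x_i$, and the other teeth vanish. Lemma \ref{lem:teeth} gives
\[
\mu_0=F_i+\alpha_ix_i,\qquad\psi_0=-\alpha_ix_i/2\le0 .
\]
Suppose $\psi_{j-1}\le0$. Since $\max_au_s(a)=1$, the Bellman equation at $s\in\Sc_{i,j}$ reads
\[
V_\lambda(s)=\gamma\min_a\big(\mu_{j-1}+\theta_su_s(a)\psi_{j-1}\big)=\gamma(\mu_{j-1}+\theta_s\psi_{j-1}).
\]
For $j<D$, the weights $\theta_s$ have mean $1$ under $p_{i,j}$ and mean $\omega_{i,j}$ under $\unif_{i,j}$. Therefore
\[
\mu_j=\gamma(\mu_{j-1}+\omega_{i,j}\psi_{j-1}),\qquad\psi_j=\gamma(1-\omega)(1-\omega_{i,j})\psi_{j-1}\le0 .
\]
For the last layer, $\mu_D=\gamma(\mu_{D-1}+\theta^{(i)}\psi_{D-1})$. Solving the recursion and using \eqref{eq:gain},
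\[
\mu_D=\gamma^D(\mu_0+\chi_i\psi_0)=\gamma^D\big(F_i+(1-\chi_i/2)\alpha_ix_i\big).
\]
At $s_\star$ the least immediate cost is $-\gamma^{D+1}b\lambda/r$, because $1-\lambda\ge0$. Averaging over the chains and using the last claim of Lemma \ref{lem:teeth} gives \eqref{eq:G}.

On $J_r$, the function $\alpha_{i-1}q(x_{i-1})$ is affine with slope $q_{k_i}\sigma_{i-1}$, and $\alpha_ix_i$ is affine with slope $\sigma_i$. Since $k_1=1$, the right side of \eqref{eq:G} has slope
\[
-b+w_1q_1\sigma_0+\sum_{i=1}^{r-1}\Big(1-\frac{\chi_i}2+w_{i+1}q_{k_{i+1}}\Big)\sigma_i+\Big(1-\frac{\chi_r}2\Big)\sigma_r .
\]
By \eqref{eq:tune}, each bracket in the sum equals $7/8$. The claim now follows from \eqref{eq:b}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
We take $P=P''$.

\emph{Part (i).} The only positive constraint cost is $1/2$, and it is incurred at most once. So a policy that plays the action with costs $(1,-1)$ at $s_\star$ has $V_{c_1}^\pi(\rho)\le-1/2$.

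Under any policy, each chain is entered with probability $1/r$. By \eqref{eq:floor}, each state of $\Sc_{i,j}$, with $i\in[r]$ and $0\le j\le D$, is occupied at time $D+1-j$ with probability at least $1/(4rDN)$. At time $D+2$, each state $o_{i-1,0}$ with $i\in[r]$ is occupied with probability at least $(1-2\beta)/r$. At the same time, each state of $\Sc_{0,0}$ is occupied with probability at least $\beta/(4rN)$. These cases cover every state except $s_\star$, which is occupied at time $0$. All the probabilities are at least $1/(32r^2DN)\ge1/(2N^3)$. Hence
\[
\dmin\ge\frac{(1-\gamma)\gamma^{D+2}}{2N^3}\ge(1-\gamma)\gamma^DN^{-5}.
\]

\emph{Part (ii).} Let $G'$ and $G''$ be the dual functions for $P'$ and $P''$. Let $\bar\lambda\in[0,1]$ be the right endpoint of $J_r$, where $x_r=1$. By Lemma \ref{lem:dual}, the concave function $G''$ is constant on the nondegenerate interval $J_r$. It therefore attains its maximum there, and (F2) gives $V_{c_0}^{\pi^*}(\rho)=G''(\bar\lambda)$.

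The policy $\hat\pi$ has values $(v_0,v_1)$ under $P'$ as well as under $P''$. By (F1), the definition of $G'$, and \eqref{eq:G},
\[
v_0+\bar\lambda v_1\ \ge\ G'(\bar\lambda)\ =\ G''(\bar\lambda)+\frac{\gamma^{D+1}\alpha_r}{8r}.
\]
As $0\le\bar\lambda\le1$ and $\gamma\ge1/2$, it follows that
\[
\max\{v_0-V_{c_0}^{\pi^*}(\rho),\,v_1\}\ge\frac{\gamma^{D+1}\alpha_r}{16r}\ge\frac{\gamma^D}{64r\,(128rN^3)^r}\ge\gamma^DN^{-7r-3}\ge\gamma^DN^{-10r}.
\]
Here we used $64r\le N^3$ and $128rN^3\le N^7$, which follow from $r\le N/4$ and $N\ge4$. By Lemma \ref{lem:consistent}, $\hat\pi$ is the output on $P''$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:lower}}]
We have $X\ge4$ and $80\log X\le\log(1/\bar d)\le\log(1/\epsilon)$. So the integers
\[
D=\Big\lfloor\frac{H\log(1/\bar d)}8\Big\rfloor,\qquad r=\Big\lfloor\frac{\log(1/\epsilon)}{80\log X}\Big\rfloor
\]
lie in $[1,X]$, and $N\le4X^3\le X^4$. This gives the stated bounds on $|\Sc|$ and $|\Ac|$.

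Since $\gamma\ge e^{-2/H}$ for $\gamma\ge1/2$, we have $\gamma^D\ge\bar d^{1/4}$. Using $H\le X$, the instances of Theorem \ref{thm:lower} satisfy
\[
\dmin\ge\bar d^{1/4}X^{-21}\ge\bar d\ge d,\qquad\gamma^DN^{-10r}\ge\bar d^{1/4}X^{-40r}\ge\epsilon^{3/4}>\epsilon .
\]
Suppose an algorithm made fewer than $rD$ calls on the whole class. Stopping it after $rD-1$ calls on all other instances and applying Theorem \ref{thm:lower} gives an instance in the class on which it fails. So a correct algorithm makes at least $rD$ calls on some instance in the class. The result follows from $\lfloor x\rfloor\ge x/2$ for $x\ge1$.
\end{proof}

\section{Analysis of the Extensions (Proof of Theorems \ref{thm:zero} and \ref{thm:feas})}\label{app:ext}
\begin{proof}[\textbf{Proof of Theorem \ref{thm:zero}}]
Since $\xi\le H$, we have $\epsilon'\le\min\{\xi,\epsilon/3\}$, and the modified costs lie in $[-1,1]$. Let $\bar\pi$ be a policy with margin $\xi$. By (F1), the distribution $(1-\epsilon'/\xi)d_\rho^{\pi^*}+(\epsilon'/\xi)d_\rho^{\bar\pi}$ is generated by a policy. In the original costs, this policy has constraint values at most $-\epsilon'$ and objective value at most $V_{c_0}^{\pi^*}(\rho)+2H\epsilon'/\xi$. So the modified problem is feasible. Theorem \ref{thm:upper} gives $V_{c_i}^{\hat\pi}(\rho)+\epsilon'\le\epsilon'$ for $i\in[m]$, and
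\[
V_{c_0}^{\hat\pi}(\rho)-V_{c_0}^{\pi^*}(\rho)\le\epsilon'+2H\epsilon'/\xi\le\epsilon.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:feas}}]
Suppose $\pi_t$ is feasible, and define
\[
\nu(s,a)=\Big(\rho(s)-\frac{d_\rho^{\pi^*}(s)}\kappa\Big)\pi_t(a|s)+\frac{d_\rho^{\pi^*}(s)}\kappa\,\pi^*(a|s).
\]
Then $\nu\ge0$, and its state marginal is $\rho$. By (F3), for $0\le i\le m$,
\begin{equation}\label{eq:interp}
\langle\nu,Q_{c_i}^{\pi_t}\rangle=\Big(1-\frac1{H\kappa}\Big)V_{c_i}^{\pi_t}(\rho)+\frac1{H\kappa}V_{c_i}^{\pi^*}(\rho).
\end{equation}
Since $\kappa\ge1$, this is a convex combination. So $\nu$ is feasible for \eqref{eq:lp}, and a solution $\nu_t$ exists.

The distribution $d_{\nu_t}^{\pi_t}$ is the visitation distribution from $\rho$ of a nonstationary policy, which draws its first action according to $\nu_t$ and then follows $\pi_t$. By (F1) it equals $d_\rho^{\pi_{t+1}}$. Hence
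\[
V_{c_i}^{\pi_{t+1}}(\rho)=H\langle d_{\nu_t}^{\pi_t},c_i\rangle=\langle\nu_t,Q_{c_i}^{\pi_t}\rangle\qquad(0\le i\le m).
\]
So $\pi_{t+1}$ is feasible. By the optimality of $\nu_t$ and \eqref{eq:interp} with $i=0$, its optimality gap is at most $1-1/(H\kappa)$ times that of $\pi_t$. The initial gap is at most $2H$, and the theorem follows by induction.
\end{proof}

\end{document}
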